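\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ym}{y_{\max}}

\title{The Number of Maximum Likelihood Estimates for the Generalized Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how many roots the likelihood equations of the three-parameter generalized gamma distribution can have. For every sample of size $n$ there are at most $C\sqrt n$. This order is exact, since some samples have $c\sqrt n$ distinct global maxima. For samples drawn from the model, we prove that the maximum likelihood estimate exists with probability tending to one if and only if the shape parameter satisfies $1/n\ll\phi\ll n$, and that it is then the only local maximum. We also show that no positive continuous prior with proper posteriors keeps the number of posterior modes bounded.
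\end{abstract}

\section{Introduction}

The generalized gamma (GG) distribution of Stacy (1962) is a standard model for lifetimes and other positive data. It has a scale parameter $\mu$ and two shape parameters $\alpha$ and $\phi$. It contains the Weibull and gamma families and has the log-normal family as a limit. Fitting it has been regarded as troublesome since the work of Stacy \& Mihram (1965).

On the classical side, Hager \& Bain (1970) reduced the likelihood equations to one equation in $\alpha$, which they found hard to solve. Hager (1969) asked whether the maximum likelihood estimate (MLE) always exists, and gave numerical evidence that it does not. Prentice (1974) reparametrized the model so that the log-normal limit becomes a regular point. Wingo (1987) proposed to isolate the roots numerically, because there can be more than one. Noufaily \& Jones (2013) argued from computations that the model is in fact easy to fit, and explicitly left the uniqueness of roots open. For the generalized extreme value family, Zhang \& Shaby (2022) proved asymptotic uniqueness and global optimality at a fixed parameter value. For the GG family we know of no earlier result on how the number of roots or maxima can grow with $n$.

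On the Bayesian side, Ramos \& Louzada (2014) took the instability of the equations, and the dependence on starting values, as the motivation for an objective analysis. They proposed a modified reference prior with a proper posterior and estimated the parameters by posterior modes. Ramos et al.\ (2020) later characterized propriety for priors with power-law tails. These results say when the posterior exists. They leave open whether the data single out one best fit.

We answer this question both for arbitrary data and for data from the model. The largest possible numbers of roots, of local maxima and of global maxima are all of exact order $\sqrt n$ (Theorems \ref{upper} and \ref{lower}). Under the model, with parameters that may depend on $n$, the MLE exists with probability tending to one exactly when $n\phi\to\infty$ and $\phi/n\to0$. In that case there are, with probability tending to one, exactly two roots, the MLE and a saddle point (Theorem \ref{window}).

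The proofs compare the moment generating function of the log-data with the function that would make the profile likelihood constant. Near infinity this function is a Laplace transform, which connects the problem with equal-weight quadrature. There $n$ nodes can achieve a degree of order $\sqrt n$ and no more (Bernstein, 1937; see also Kane, 2015, and Gilboa \& Peled, 2017). We use a contour and an inequality of Newman (1976), and we adapt the topological argument of Bondarenko, Radchenko \& Viazovska (2013).

Section 2 describes the model and the comparison function. Section 3 counts the roots for arbitrary samples, and Section 4 treats samples from the model. Section 5 gives the consequence for posterior modes, and Section 6 concludes.

\section{Generalized Gamma Distribution}

The GG density with parameter $\boldsymbol\theta=(\phi,\mu,\alpha)\in(0,\infty)^3$ is
\[
f(t|\boldsymbol\theta)=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\left(-(\mu t)^\alpha\right),\qquad t>0 .
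\]
A \emph{sample} consists of positive numbers $t_1,\ldots,t_n$, not all equal. A \emph{root} is a stationary point of the likelihood, and an \emph{MLE} is a point where its supremum is attained. We write $\psi$ for the digamma function, $\gamma$ for Euler's constant, $\Delta(a,r)$ for the closed complex disc with centre $a$ and radius $r$, and $\chi(u)=e^u-1-u$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or on the sample.

Let $\bar u$ be the mean of the $\log t_i$, let $y_i=\log t_i-\bar u$, and put
\[
M(\alpha)=\frac1n\sum_{i=1}^ne^{\alpha y_i},\qquad K=\log M,\qquad x=\alpha K'(\alpha),\qquad D=x-K .
\]
Then $K>0$ for $\alpha>0$. Also $0\le D\le\log n$, because $D$ is the Kullback--Leibler divergence of the weights $e^{\alpha y_i}/(nM)$ from the uniform weights. Define
\begin{gather*}
\kappa(\phi)=\log\phi-\psi(\phi)=\int_0^\infty e^{-\phi t}\Big(\frac1{1-e^{-t}}-\frac1t\Big)dt,\\
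b(\phi)=\Gamma(\phi)\,e^{\phi-1-\phi\psi(\phi)} .
\end{gather*}
The bracket lies between $1/2$ and $1$, so
\begin{equation}\label{kappa}
\tfrac12<\phi\kappa(\phi)<1,\qquad \tfrac12<-\phi^2\kappa'(\phi)<1,\qquad (\log b)'=\phi\kappa' .
\end{equation}
Hence $\kappa$ and $b$ are decreasing bijections of $(0,\infty)$. The comparison functions are
\[
K_*=\kappa\circ b^{-1},\qquad M_*=e^{K_*},\qquad L_*(\beta)=e^{-\beta}M_*(\beta).
\]
They do not depend on the data, and $1<\beta K_*'/K_*<2$. We define $\lambda(\alpha)>0$ by
\begin{equation}\label{lambda}
M(\alpha)=M_*\big(\alpha\lambda(\alpha)\big).
\end{equation}

Finally let $h(x)=\kappa(1/x)$ and $d(x)=x-h(x)=\log x+\psi(1+1/x)$. By Binet's formula,
\begin{equation}\label{binet}
h(x)=\frac x2+\int_0^\infty\frac{2tx^2\,dt}{(1+t^2x^2)(e^{2\pi t}-1)}=\frac x2+\frac{x^2}{12}+O(x^4),
\end{equation}
and this extends $h$ smoothly to $\mathbb R$. The usual bounds for $\psi$ and $\psi'$ give
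\begin{equation}\label{dbounds}
\log x-\gamma<d(x)<\log(1+x),\qquad 0<xd'(x)<1 .
\end{equation}
As $x\to\infty$ we have $d(x)-\log x\to-\gamma$ and $xd'(x)\to1$.

The first proposition is a form of the reduction of Hager \& Bain (1970).

\begin{proposition}\label{profile}
For fixed $\alpha$ the likelihood has a unique maximum, at which $b(\phi)=\alpha\lambda(\alpha)$. The profile log-likelihood per observation is
\[
\ell(\alpha)=-1-\bar u-\log\lambda(\alpha).
\]
Roots, local maxima, nondegenerate maxima and global maxima of the likelihood correspond one-to-one to those of $\ell$. The derivative $\ell'$ is a smooth positive function times
\[
\Phi=K-h(x)=d(x)-D .
\]
\end{proposition}
\begin{proof}
With $\nu=(\mu e^{\bar u})^\alpha$, the log-likelihood per observation is
\[
\log\alpha-\log\Gamma(\phi)+\phi\log\nu-\nu M(\alpha)-\bar u .
\]
Its Hessian in $(\phi,\nu)$ is negative definite, and its gradient in $(\phi,\nu)$ vanishes when $\nu=\phi/M$ and $\kappa(\phi)=K$. This gives $\ell$ and the correspondence. At this value of $\phi$ we have $\alpha\ell'=1-\phi x$ and $\Phi=\kappa(\phi)-\kappa(1/x)$. Since $\kappa'<0$, the last claim follows.
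\end{proof}

The same definitions and proof apply to a distribution of $\log T$ whose moment generating function is finite on a neighbourhood of $[0,\infty)$. If $m_k$ denotes the $k$th central moment, (\ref{binet}) gives
\begin{equation}\label{taylor}
\Phi(\alpha)=-\frac{m_3}{12}\alpha^3-\frac{m_4-m_2^2}{24}\alpha^4+O(\alpha^5).
\end{equation}

\begin{proposition}\label{star}
There are constants $R\ge1$ and $\omega,u_0\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] $zL_*(z)$ extends analytically to $|z|\ge R$, including $\infty$, and $|zL_*(z)-0.65|\le0.05$ there. Also $b(\phi)=1/\phi+1+O(\phi)$ as $\phi\to0$.
\item[(b)] $M_*$ extends to an even smooth function on $\mathbb R$. With $\sigma^2=e/(2\pi)$,
\[
M_*(\beta)=1+\frac{(\sigma\beta)^2}{2!}+\frac{(\sigma\beta)^4}{4!}+5\frac{(\sigma\beta)^6}{6!}+O(\beta^8).
\]
\item[(c)] For every $a>0$, both $K_*$ and $K_*^{-1}$ extend analytically to $\Delta(a,\omega a)$, where each is bounded by twice its value at $a$.
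\item[(d)] $M_*(\beta)<e^\beta/(1+\beta)$ for all $\beta>0$.
\item[(e)] There is a differential operator $Q$ of order $8$ with constant coefficients such that $Q(M-M_*)\ge c$ on $[0,u_0]$ for every sample.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The function $\phi b(\phi)=\Gamma(1+\phi)e^{\phi-\phi\psi(1+\phi)}=1+\phi+O(\phi^2)$ is analytic at $0$. Thus $\phi$ is an analytic function of $1/\beta$ near $0$, where $\beta=b(\phi)$. Moreover
\[
\log(\beta L_*(\beta))=\log(\phi b)+(1/\phi-b)-\psi(1+\phi)
\]
is analytic at $\phi=0$ with value $\gamma-1$, and $e^{\gamma-1}=0.655\ldots$

(b) Put $x=1/\phi$ and $u=\sigma^2b^2$. The derivative of $\log b$ in $x$ is $h'(x)/x=1/(2x)+1/6+O(x^2)$, with a smooth remainder. Stirling's formula fixes the constant of integration and gives $u=x\exp(x/3+O(x^3))$. So $x=u-u^2/3+u^3/6+\cdots$ is smooth in $u$, and $K_*=h(x)=u/2-u^2/12+u^3/36+O(u^4)$. Now exponentiate.

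(c) Consider $\kappa(\phi(1+\zeta))/\kappa(\phi)$ and $b(\phi(1+\zeta))/b(\phi)$ for $|\zeta|\le1/2$. By (\ref{kappa}) and the bound $|\kappa'(z)|\le(\re z)^{-2}$, they are bounded uniformly in $\phi$. Their derivatives at $0$ have modulus at least $1/2$. The inverse function theorem therefore applies on discs whose size does not depend on $\phi$.

(d) The density $e^{y-1}$ on $y<1$ has mean $0$, entropy $1$ and moment generating function $e^\alpha/(1+\alpha)$. It is not in the model, so Gibbs' inequality gives $\ell(\alpha)<-1$. This means $\lambda(\alpha)>1$, and (\ref{lambda}) gives the claim.

(e) Let $q(y)=y^2-1-\epsilon y^4$ and $Q=q(\sigma^{-1}d/d\beta)^2$. By (b), $QM_*(0)=-8\epsilon+O(\epsilon^2)<0$ for a small $\epsilon>0$. On the other hand $QM(\beta)=n^{-1}\sum q(y_i/\sigma)^2e^{\beta y_i}\ge0$.
\end{proof}

By (a) and (b), $\lambda(0+)=\sqrt{m_2}/\sigma$ and $\lambda(\infty)=\ym:=\max_iy_i$.

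\section{Roots of the Likelihood Equations}

\subsection{An upper bound for every sample}

Many roots force $M$ to be very close to a rescaled $M_*$. There are two limits to this. The function $M_*$ is not a moment generating function, by Proposition \ref{star}(e), and each observation has mass $1/n$. We use three standard facts about an analytic function $G$.
\begin{enumerate}
\item[(A)] If $|G|\le1$ on $\Delta(a,r)$ and $G'$ has $k$ zeros in $\Delta(a,r/20)$, then $|G-G(a)|\le2^{-k}$ on $\Delta(a,r/20)$. To see this, divide $G'$ by a Blaschke product on $\Delta(a,r/2)$.
\item[(B)] Hadamard's three circles theorem. In particular, if $|G|\le1$ on $\Delta(a,4r)$ and $|G|\le\epsilon$ on $\Delta(a,r)$, then $|G|\le\sqrt\epsilon$ on $\Delta(a,2r)$. Repeating this carries a bound along a chain of discs.
\item[(C)] Let $\Omega$ be a disc or half-plane with Green function $g$. If $|G|\le1$ on $\Omega$ and $|G|\le e^{-k}$ on $\Delta=\Delta(a,r)\subset\Omega$, then $\log|G(z)|\le-k\,g(z,a)/\max_{\partial\Delta}g(\cdot,a)$ on $\Omega\setminus\Delta$. This is the maximum principle.
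\end{enumerate}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for every sample of size $n$, the likelihood equations have at most $C\sqrt n$ roots.
\end{theorem}
\begin{proof}
Repeating the sample does not change $M$, so we may assume that $n$ is large. Put $\LL=\log n$. A \emph{zero} means a zero of $\Phi$, or equivalently of $\lambda'$, in $(0,\infty)$. Multiplying all $y_i$ by a positive constant only rescales $\alpha$. It preserves $K(\alpha)$, $\alpha\lambda(\alpha)$ and $\alpha\ym$ at corresponding points.

\smallskip\noindent\emph{Step 1: location of the zeros.}
Scale so that $m_2=1$. Then $|y_i|\le\sqrt n$, and $\sum(\ym-y_i)(y_i-y_{\min})\ge0$ gives $\ym\ge n^{-1/2}$. At a zero, $d(x)=D\le\LL$. By (\ref{dbounds}),
\[
\alpha\ym-\LL\le K\le x\le 2n ,
\]
so $\alpha\le n^2$.

On $[0,1/n]$ the first seven derivatives of $\Phi$ are $O(n^C)$. If $m_4-1\ge n^{-2}$, then $|\Phi^{(4)}(0)|\ge n^{-2}$ by (\ref{taylor}). Otherwise $|y_i^2-1|\le n^{-1/2}$ for all $i$, and the first six moments are within $O(n^{-1/2})$ of those of the symmetric law on $\pm1$. For that law
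\[
\Phi=\log\cosh\alpha-h(\alpha\tanh\alpha)=\alpha^6/90+\cdots,
\]
so in this case $\Phi^{(6)}(0)\ge1$. By Rolle's theorem there are at most six zeros in $(0,n^{-C}]$, and we discard them. Every remaining zero $a$ lies in $[n^{-C},n^2]$ and has $n^{-C}\le K(a)\le2n$. Hence
\[
n^{-C}\le\beta\le4n,\qquad\text{where }\beta=a\lambda(a)=K_*^{-1}(K(a)).
\]

\smallskip\noindent\emph{Step 2: continuation to a small disc.}
Let $w_i=e^{ay_i}/M(a)\le n$, and write $\langle\cdot\rangle$ for the average over $i$. Then $\langle w\rangle=1$, $K(a)=\langle w-1-\log w\rangle$ and $M(a+a\zeta)=M(a)^{1+\zeta}\langle w^{1+\zeta}\rangle$. For $0<w\le n$ and $|\zeta|\le1/\LL$ we have
\[
|w^\zeta-1|\le C|\zeta|\LL\,|1-1/w| .
\]
Multiplying this by $w$, and separately integrating it from $1$ to $w$, we obtain
\[
|\langle w^{1+\zeta}\rangle-1|\le C|\zeta|\LL\min\{1,K(a)\}.
\]
So for a small constant $c_0$, the function $K$ is analytic on $\Delta(a,c_0a/\LL)$ and satisfies $|K-K(a)|\le\omega K(a)$. By Proposition \ref{star}(c), $\lambda$ is analytic there, with $|\lambda|\le3\lambda(a)$.

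Let $k$ be the number of zeros within $c_0a/(20\LL)$ of the zero $a$. Call $a$ \emph{dense} if $k\ge\LL^{C_1}$, where $C_1\ge3$ is fixed in Step 3. The interval $[n^{-C},n^2]$ is covered by $O(\LL^2)$ intervals of endpoint ratio $1+c_0/(20\LL)$. So only $O(\LL^{C_1+2})$ zeros are not dense.

Fix a dense zero $a$ and rescale the data so that $\lambda(a)=1$, that is, $a=\beta$. By (A),
\begin{equation}\label{small}
|\lambda-1|\le3\cdot2^{-k}\quad\text{on }\Delta_0=\Delta\big(\beta,c_0\beta/(20\LL)\big).
\end{equation}
The identity (\ref{lambda}) holds on $\Delta_0$ by analytic continuation.

\smallskip\noindent\emph{Step 3: a dense zero has $K(\beta)>\LL^2$.}
Suppose not. Then $\beta\le2\LL^2$. Let $G=M-M_*$. For $0<u\le\beta$ we have $|G|\le2e^{2\LL^2}$ on the disc with centre $u$ and radius
\[
r(u)=\min\{\omega u,\ \beta(1+c_0/\LL)-u\}.
\]
This follows from Proposition \ref{star}(c), Step 2 and $|M(z)|\le M(\re z)$. By (\ref{small}) and Cauchy's estimate, $|G|\le C2^{-k}e^{2\LL^2}$ on $\Delta_0$.

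Put $u_1=\min\{\beta,u_0\}$. Since $\int_{u_1}^\beta du/r(u)=O(\log\LL)$, a chain of $O(\log\LL)$ applications of (B) leads from $\beta$ to $u_1$. It gives $|G|\le C\exp(2\LL^2-k\LL^{-C})$ on a disc about $u_1$ of radius at least $n^{-C}$. Proposition \ref{star}(e) and Cauchy's estimate now give
\[
c\le QG(u_1)\le n^C\exp(2\LL^2-k\LL^{-C}).
\]
The constants here do not depend on $C_1$, so this is false when $C_1$ is large enough.

\smallskip\noindent\emph{Step 4: continuation to a large disc.}
We now have $\beta>K_*(\beta)>\LL^2$. Comparing $K_*(\beta)=\beta-\log\beta+O(1)$ with $0\le\beta\ym-K(\beta)\le\LL$ gives
\begin{equation}\label{ymax}
|\ym-1|\le C\LL/\beta=o(1).
\end{equation}
Put $L(z)=e^{-z}M(z)$, $E=L-L_*$ and $v(z)=z\lambda(z)-z$. Where $|v|\le1$,
\begin{equation}\label{Ev}
|E(z)|=|e^vL_*(z+v)-L_*(z)|\le C|v|/|z| .
\end{equation}
Thus $|E|\le C2^{-k}$ on $\Delta_0$, while $|E|\le n^C$ on $\Delta(\beta,0.9\beta)$ by (\ref{ymax}). By (B),
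\[
|E|\le n^Ce^{-ck/\log\LL}=o(1/\beta)\quad\text{on }\Delta(\beta,\beta/2).
\]
On this disc $L/L_*=1+o(1)$, so $K$ is analytic and $K-K_*=o(1)$. Since $K_*'(z)=1+O(1/|z|)$, Rouch\'e's theorem shows that $K_*(z+v)=K(z)$ has a unique solution with $|v|<1$, and this solution is analytic in $z$. Hence $\lambda$ continues to $\Delta(\beta,\beta/2)$ with $|\lambda-1|\le2/\beta$.

Let $N\ge k$ be the number of zeros within $\beta/40$ of $\beta$. By (A) and (\ref{Ev}),
\begin{equation}\label{large}
|zE(z)|\le C2^{-N}\quad\text{on }\Delta(\beta,\beta/40).
\end{equation}
Let $\eta=\max\{0,\ym-1\}\le1$, $\tilde E=e^{-\eta z}E$ and $\tilde L=e^{-\eta z}L$. Then $\tilde L(z)=\langle e^{-zs}\rangle$ with $s_i=1+\eta-y_i\ge0$, and (\ref{large}) also holds for $\tilde E$.

\smallskip\noindent\emph{Step 5: $N\le C\beta$.}
We have $|\tilde E|\le2$ on $\re z>R$. The Green function of this half-plane with pole $\beta$ is at most $C$ on $\partial\Delta(\beta,\beta/40)$ and at least $c/\beta$ on $\Delta(3R,R)$. By (C), $G=M-M_*$ satisfies $|G|\le Ce^{-cN/\beta}$ on $\Delta(3R,R)$. Since $\ym\le2$, we also have $|G|\le C$ on the discs $\Delta(u,\omega u)$ with $u_0\le u\le3R$. A chain of bounded length gives $c\le QG(u_0)\le Ce^{-cN/\beta}$, as required.

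\smallskip\noindent\emph{Step 6: $N\le Cn/\beta$.}
Let $T$ be the first $u\ge\beta$ with $|u\tilde E(u)|=0.05$, or $\infty$ if there is none. By (\ref{large}), $T\ge41\beta/40$. On $[\beta,T]$ we have $u\tilde L(u)\le0.75$.

We first show that $T\le8n$. Suppose that $\beta\le u$ and $2u\le T$. If $\eta>0$, some $s_i$ vanishes and $\tilde L(u)\ge1/n$. If $\eta=0$, then $2u\tilde L(2u)\ge0.55$, so
\[
\max_ie^{-us_i}\ge\tilde L(2u)/\tilde L(u)>1/3 .
\]
In both cases $\tilde L(u)\ge1/(3n)$, and so $u\le3n$. Hence $T\le\max\{2\beta,6n\}\le8n$.

Since $\tilde L$ decreases on the real axis, $|\tilde E(z)|\le3/\re z$ for $\beta\le\re z\le3T$. On the boundary of $\Omega=\Delta(\beta+T,T)$ we have $|z-\beta|^2=2T\re(z-\beta)$. Therefore
\[
H(z)=(z-\beta)^2\tilde E(z)/(6T)
\]
satisfies $|H|\le1$ on $\Omega$. By (\ref{large}), $|H|\le e^{-N/2}$ on $\Delta(81\beta/80,\beta/160)$. The Green function of $\Omega$ with pole $81\beta/80$ is at most $C$ on the boundary of this small disc. Because $T-\beta\ge T/41$, it is at least $c\beta/T$ at $z=T$, and also $|H(T)|\ge c$. By (C), $c\le e^{-cN\beta/T}$. So $N\beta\le CT\le Cn$.

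\smallskip\noindent\emph{Conclusion.}
Let $a_1$ be the smallest dense zero, and let $a_{j+1}$ be the smallest one exceeding $41a_j/40$. By (\ref{ymax}), the corresponding values of $\beta$ are $\beta_j=(1+o(1))a_j\ym$, so they grow geometrically. By Steps 5 and 6 the number of dense zeros is at most
\[
C\sum_j\min\{\beta_j,\ n/\beta_j\}\le C\sqrt n . \qedhere
\]
\end{proof}

\subsection{Samples with many maximum likelihood estimates}

We need two facts from Newman (1976). Let $\Lambda$ be a finite multiset of positive numbers with sum at most $S$. Let $V$ be the real span of the functions $s^ke^{-\tau s}$, where $\tau\in\Lambda$ and $k$ is less than the multiplicity of $\tau$. The first fact is
\begin{equation}\label{circle}
\prod_{\tau\in\Lambda}\Big|\frac{w-\tau}{w+\tau}\Big|\ge\prod_{\tau\in\Lambda}\frac{2S-\tau}{2S+\tau}\ge\frac13\qquad\text{for }|w-S|=S .
\end{equation}
The second is that $\sup_{s\ge0}|g'|\le11S\sup_{s\ge0}|g|$ for $g\in V$, where repeated exponents are obtained as limits. By the Hahn--Banach theorem, $g'(0)=\int g\,d\nu$ on $V$ for a signed measure $\nu$ on $[0,\infty)$ of total variation at most $11S$. Since $V$ is translation invariant, it follows that for every $s_0$
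\begin{equation}\label{newman}
\int_{s_0}^\infty|g'|\le11S\int_{s_0}^\infty|g|,\qquad g\in V
\end{equation}
(compare Borwein \& Erd\'elyi, 1996).

\begin{theorem}\label{lower}
There are $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le N\le\varepsilon\sqrt n$, and let $\phi_1,\ldots,\phi_N$ be any distinct numbers in $[n^{-1/2},2n^{-1/2}]$. Then some sample of $n$ distinct observations has exactly $N$ MLEs, and their $\phi$-coordinates are $\phi_1,\ldots,\phi_N$. All these maxima are nondegenerate, and $\ell(0+)$ and $\ell(\infty)$ lie strictly below the maximum.
\end{theorem}
\begin{proof}
Put $A=\sqrt n$ and $\beta_j=b(\phi_j)\in[A/2,2A]$. We construct $s_1,\ldots,s_n$ with mean $1$ such that
\begin{equation}\label{goal}
L(\alpha):=\frac1n\sum_{i=1}^ne^{-\alpha s_i}\ge L_*(\alpha)\qquad\text{for all }\alpha>0,
\end{equation}
with equality exactly at the $\beta_j$. For $t_i=e^{-s_i}$ we then have $y_i=1-s_i$ and $\lambda\ge1$, with equality exactly at the $\beta_j$. By Proposition \ref{profile} these points are the MLEs. We shall choose a small constant $a$, then a small $\varepsilon$, and then a large $n_0$.

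\smallskip\noindent\emph{Step 1: a continuous model for the sample.}
By Proposition \ref{star}(a), $L_*(z)=\sum_{k\ge0}\rho_kz^{-k-1}$ with $|\rho_k|\le0.7R^k$. So for $\re z>R$ it is the Laplace transform of $\rho(s)=\sum\rho_ks^k/k!$, and $|\rho(s)|\le0.7e^{Rs}$.

Choose $a\in(0,1/10)$ so that $e^{2aR}\le2$, $1/2\le\rho\le3/4$ on $[0,2a]$, and
\begin{equation}\label{choicea}
M_*(\alpha)-1\le(1-a)\,\chi\big((1-3a)\alpha\big)\qquad\text{for }0<\alpha\le R+8 .
\end{equation}
This is possible because $(M_*-1)/\chi$ is less than $1/(1+\alpha)$ and tends to $\sigma^2<1$ at $0$, by Proposition \ref{star}(b) and (d).

Let $m=\lceil\varepsilon A\rceil$, $S=8mA\le9\varepsilon n$ and $\delta=1/(12S)$. Define
\[
B(z)=\prod_{j=1}^N\Big(\frac{z-\beta_j}{z+\beta_j}\Big)^2,\qquad
P(z)=\frac{B(z)}{16}\Big(\frac1{(z+1)^2}+\frac{e^{\delta z}}{z+S}\Big).
\]
Let $k_1$ and $k_2$ have Laplace transforms $B(z)/(z+1)^2$ and $B(z)/(z+S)$. Inversion along the imaginary axis gives $|k_1|\le1/2$. On the circle $|z+S|=S$ we have $|B|\le3$, by (\ref{circle}). Inversion along this circle gives $|k_2|\le3$ and $|k_2'|\le6S$. As $k_2(0)=1$, we have $k_2\ge1/2$ on $[0,\delta]$.

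Extend $\rho$, $k_1$ and $k_2$ by zero to negative arguments, and put
\[
f(s)=\rho(s)+\tfrac1{16}\big(k_1(s)+k_2(s+\delta)\big),\qquad s\ge-\delta .
\]
The Laplace transform of $f$ is $L_*+P$. Also $1/32\le f\le1$ on $[-\delta,2a]$, and $|f(s)|\le e^{Rs}$ for $s\ge0$.

\smallskip\noindent\emph{Step 2: discretization.}
Choose $a'\in[a,2a]$ so that $J=n\int_{-\delta}^{a'}f$ is an integer. Then $J\le3an$. Split $[-\delta,a']$ into consecutive intervals $I_1,\ldots,I_J$ with $\int_{I_i}f=1/n$. Each has length at most $32/n$, and its barycentre $c_i=n\int_{I_i}sf(s)\,ds$ is at least $1/(2n)$ from both ends.

Let $\Lambda$ consist of two copies of each $\beta_j$ and $m$ copies of $A$. It has at most $3m$ elements and sum at most $S$. Let $V$ be the corresponding space. For $g\in V$ set
\[
s_i(g)=c_i+\frac1{4n}\max\big\{-1,\min\{1,ng'(c_i)\}\big\},\qquad i\le J .
\]
For $J<i<n$ let the $s_i(g)$ be fixed distinct points of $(a',a'+n^{-2})$. Define $s_n(g)$ by $\sum s_i(g)=n$. The $n$ points are distinct and depend continuously on $g$, and $s_i\le3a<s_n$ for $i<n$. Consider the linear functional
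\[
F_g(v)=\sum_{i=1}^nv(s_i(g))-n\int_{-\delta}^\infty vf,\qquad v\in V .
\]
We claim that $F_g(g)>0$ whenever $\int_{-\delta}^\infty|g'|=1$.

The Laplace transform $U(z)=\int_0^\infty e^{-zs}g'(s-\delta)\,ds$ is rational and is bounded by $1$ on the imaginary axis. The maximum principle gives $|U(z)|\le\prod_\Lambda|(z-\tau)/(z+\tau)|$ for $\re z\le0$. Inversion along the circle $|z+5A/4|=A$ yields
\[
|g'(s)|\le A\,17^{3m}e^{-As/4},\qquad s\ge0 .
\]
For small $\varepsilon$, therefore, $|g|+|g'|\le e^{-As/8}$ on $s\ge a$. So the part of $F_g(g)$ coming from $s>a'$ is $o(1)$, and $\int_{-\delta}^{a'}|g'|=1-o(1)$.

For $i\le J$ put $\omega_i=\int_{I_i}|g''|$. On $I_i$ the function $g$ differs from its tangent at $c_i$ by at most $32\omega_i/n$, and $|g'(c_i)|\ge(n/32)\int_{I_i}|g'|-\omega_i$. Hence
\[
g(s_i)-n\int_{I_i}gf\ \ge\ \frac{|g'(c_i)|-1/n}{4n}-\frac{64\omega_i}n\ \ge\ \frac1{128}\int_{I_i}|g'|-\frac{65\omega_i}n-\frac1{4n^2}.
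\]
By (\ref{newman}) applied to $g'$, $\sum\omega_i\le11S\le99\varepsilon n$. Summing over $i$ proves the claim for small $\varepsilon$.

By Brouwer's theorem, a continuous map $g\mapsto F_g\in V^*$ with $F_g(g)>0$ on the unit sphere of a norm has a zero. We fix the points $s_i$ given by such a zero. Then
\[
E=L-L_*-P
\]
vanishes on $\Lambda$, with multiplicities.

\smallskip\noindent\emph{Step 3: bounds for $E$.}
Write $E=E_1+E_2$, where $E_1$ comes from $s\le a'$ and $E_2$ from $s>a'$. Bounding the variation of $e^{-zs}$ on each $I_i$ gives
\[
|E_1(z)|\le\frac{|z|\,e^{\delta\re z}}{n\re z}.
\]
For $\re z\ge R+8$ we have $\int_{a'}^\infty|e^{-zs}f|\le e^{-a'\re z}/4$. So $|E_2(z)|\le2e^{-a\re z}$ there. Also $E_2>0$ on $[R+8,n]$, since more than half of the points lie in $(a',a'+n^{-2})$. With $r=(2/a)\log n$ we obtain
\begin{equation}\label{crude}
|e^{-\delta z}E(z)|\le\frac{2|z|}{n\re z}\qquad\text{for }\re z\ge r .
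\end{equation}

Put $w=z-r$ and $\tilde B(z)=\prod_\Lambda(z-\tau)/(z+\tau-2r)$. On the circle $|w-S|=S$ we have $|z|/\re z\le|w|/\re w=2S/|w|$, and $|\tilde B|\ge1/3$ by (\ref{circle}). The maximum principle gives $|we^{-\delta z}E/\tilde B|\le12S/n$ inside the circle.

Let $24r\le\alpha\le S$ and $v=\min\{\alpha/A,A/\alpha\}$. The $m$ copies of $A$ contribute $|(\alpha-A)/(\alpha+A)|^m\le e^{-2mv}$, so
\[
|\tilde B(\alpha)|\le B(\alpha)\,e^{-2mv}\exp\Big(\frac{6mr}{\alpha+A/4}\Big)\le B(\alpha)e^{-mv}.
\]
Consequently, with an absolute constant $C$,
\begin{equation}\label{fine}
|E(\alpha)|\le\frac{C\varepsilon}\alpha B(\alpha)\,e^{-\varepsilon\min\{\alpha,\,n/\alpha\}}\qquad\text{for }24r\le\alpha\le S .
\end{equation}

\smallskip\noindent\emph{Step 4: proof of (\ref{goal}).} There are five ranges.
\begin{enumerate}
\item For $\alpha\le R+8$, (\ref{choicea}) gives
\[
M(\alpha)-1=\frac1n\sum\chi(\alpha y_i)\ge\Big(1-\frac1n\Big)\chi\big((1-3a)\alpha\big)>M_*(\alpha)-1 .
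\]
The same estimate gives $\lambda(0+)>1$.
\item For $R+8\le\alpha\le24r$ we have $E\ge-2/n$. For small $\varepsilon$ we also have $B\ge e^{-C\varepsilon r}\ge n^{-1/2}$. So $P+E>0$.
\item For $24r\le\alpha\le S$ we use (\ref{fine}). Its right side is $o(\alpha^{-2})B$ when $\alpha\le A$. It is at most $CB/n\le9C\varepsilon B/S$ when $\alpha\ge A$. Thus $|E|\le P/2$, and $L-L_*$ is positive except for zeros of order exactly two at the $\beta_j$.
\item For $S\le\alpha\le n/200$ we have $B\ge1/3$, since $2\sum\beta_j\le S/2$. So $P\ge e^{\delta\alpha}/(96\alpha)>|E|$ by (\ref{crude}).
\item For $\alpha\ge n/200$, note that $\delta n\ge1/(108\varepsilon)$. For small $\varepsilon$ we get $s_1\le-\delta+32/n\le-\delta/2$ and
\[
\alpha L(\alpha)\ge e^{\delta n/400}/200>1>\alpha L_*(\alpha).
\]
Also $\lambda(\infty)=1-s_1>1$.
\end{enumerate}
This proves (\ref{goal}). The third range shows that the maxima are nondegenerate.
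\end{proof}

Nondegenerate maxima persist under perturbation. So an open set of samples of size $n$ has at least $\lfloor\varepsilon\sqrt n\rfloor$ local maxima.

\section{Samples from the Model}

Now let $T_1,\ldots,T_n$ be independent GG variables whose parameters may depend on $n$. ``With high probability'' means with probability tending to one. The variable $X=(\mu T)^\alpha$ is gamma with shape $\phi=\phi_n$. By rescaling, we may therefore replace the $\log T_i$ by independent copies $W_i$ of
\[
W=\log X\quad(\phi\le1),\qquad W=\sqrt\phi\,\log(X/\phi)\quad(\phi>1).
\]
From here on $\alpha$ denotes only the argument of the profile. Put $p=\min\{\phi,1\}$, $N=np$ and $Z(\alpha)=\sum e^{\alpha W_i}$.

We first treat two population versions of $\Phi$ by the classical method of counting sign changes (Karlin \& Studden, 1966).

\begin{proposition}\label{population}
For the distribution of $\log X$, the function $\Phi$ is positive on $(0,1)$ and negative on $(1,\infty)$, and $\Phi'(1)<0$. For the density $e^w$ on $w<0$, the corresponding function $\Phi_0$ is positive on $(0,\infty)$ and tends to $1-\gamma$ at infinity.
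\end{proposition}
\begin{proof}
Let $f$ be either density. Suppose that $\Phi(\alpha)=0$, with $\alpha\ne1$ in the first case, and let $g(w)\propto\exp(\alpha\phi'w-\nu e^{\alpha w})$ be the fitted density. The scores have mean zero under both $f$ and $g$. So $f-g$ is orthogonal to $1$, $w$, $e^{\alpha w}$ and $we^{\alpha w}$.

In the first case $(\log f-\log g)''=\nu\alpha^2e^{\alpha w}-e^w$ has one zero. In the second case $\log f-\log g$ is strictly convex on $w<0$. In both cases $f-g$ has $k\le3$ sign changes. A nonzero combination of the first $k+1$ functions above has at most $k$ real zeros, counted with multiplicity. So one such combination changes sign exactly where $f-g$ does. This contradicts orthogonality.

Both distributions have $m_3<0$, so $\Phi>0$ near $0$ by (\ref{taylor}). In the first case $\ell'(1)=0$ and $\ell''(1)<0$, because the Fisher information is positive definite. In the second case $x=\alpha^2/(1+\alpha)$ and $D=\log(1+\alpha)-\alpha/(1+\alpha)$, which gives the limit.
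\end{proof}

\begin{proposition}\label{tail}
There is a constant $A_0\ge2$ such that, if $N\to\infty$, the following hold with high probability. We have $\Phi(A_0)<0$, the function $\Phi$ has exactly one zero in $[A_0,\infty)$, $\Phi'>0$ at that zero, and $\ell(1)>\ell(\infty)$.
\end{proposition}
\begin{proof}
Uniformly in $\phi$ we have $\mathbb EW^2\le C/p^2$, and $\mathbb Ee^{aW}\le C_ap$ for each $a\ge1$. On $w\ge0$ the density of $W$ is $c_\phi\,p\,e^{-U(w)}$, with $c\le c_\phi\le C$. Here $U=e^w-1-\phi w$ if $\phi\le1$, and $U=\phi\chi(w/\sqrt\phi)$ otherwise. In both cases
\[
w^2/2\le U\le e^w,\qquad 0\le U'\le2(1+U).
\]
In particular $\mathbb P(W>\log k)\ge cpe^{-2k}$. By Chebyshev's inequality, with high probability $Z(1)\le CN$, $Z(8)\le CN$, $|\bar W|\le C/p$, and
\[
\#\{i:W_i>\log k\}\ge cNe^{-2k}\qquad\text{for all integers }1\le k\le\tfrac14\log N .
\]

Let $\xi=Z'/Z$, which is increasing. For these $k\ge2$, convexity gives
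\[
\xi(k)\ge\frac{\log Z(k)-\log Z(1)}{k-1}\ge\log k-C .
\]
Hence $\xi(\alpha)\ge\frac14\log\alpha-C$ for $2\le\alpha\le(\log N)^4$. Convexity also gives
\begin{equation}\label{Dlow}
D(\alpha)\ge8K'(\alpha)-K(8)\ge8\xi(\alpha)+\log(1/p)-C .
\end{equation}
Since $x=\alpha(\xi-\bar W)$, (\ref{dbounds}) gives $d(x)\le\log\alpha+\log(1/p)+\xi+C$ whenever $\xi\ge0$. For a large constant $A_0$ it follows that
\[
\Phi\le\log\alpha-7\xi+C<0\qquad\text{on }[A_0,(\log N)^4].
\]

We next bound the gap between the two largest observations. The expected number of $W_i\ge0$ with $U(W_i)>2\log N$ is $O(N^{-1/2})$. So with high probability the second largest value $u$ satisfies $u\ge0$ and $U(u)\le2\log N$. Then $U$ varies by $O(1)$ on $[u,u+1/\log N]$, and the conditional density of the largest value is at most $C\log N$. Thus the gap exceeds $(\log N)^{-2}$ with high probability.

Put $g_i=W_{\max}-W_i$, so that $\sum e^{-g_i}\le Z(1)\le CN$. Uniformly for $\alpha\ge(\log N)^4$,
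\[
\alpha^2K''\le\sum(\alpha g_i)^2e^{-\alpha g_i}\le CN\exp\Big(-\frac{\alpha/2-1}{(\log N)^2}\Big)=o(1).
\]
In this range $x\ge D\to\infty$ by (\ref{Dlow}). Therefore
\[
\alpha\Phi'=(x+\alpha^2K'')\,d'(x)-\alpha^2K''=1+o(1).
\]
So $\Phi$ increases to $+\infty$ on this range and has exactly one zero there.

Finally $W_{\max}\to\infty$ and $\bar W\le\log(Z(1)/n)\le C$, so $\ym\to\infty$. By Proposition \ref{star}(a),
\[
M_*(\ym)\ge\frac{0.6\,e^{\ym}}{\ym}\ge\frac{0.6\,e^{W_{\max}}}{W_{\max}+C}\;pe^{-\bar W}>\frac{Z(1)}ne^{-\bar W}=M(1).
\]
This says that $\lambda(1)<\ym=\lambda(\infty)$.
\end{proof}

\begin{theorem}\label{window}
For any sequence of parameter values, the following are equivalent.
\begin{enumerate}
\item[(i)] $n\phi_n\to\infty$ and $\phi_n/n\to0$.
\item[(ii)] An MLE exists with high probability.
\item[(iii)] With high probability there are exactly two roots. One is the MLE and the other is a saddle point.
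\end{enumerate}
If $\phi_n\to\infty$, the probability that an MLE exists is
\[
\frac1{\sqrt{2\pi}}\int_{-\infty}^{\sqrt{n/(6\phi_n)}}e^{-u^2/2}\,du+o(1).
\]
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). By passing to subsequences, it is enough to treat the four cases below. In each we show that (iii) holds if (i) does, and that (ii) fails otherwise. When $N\to\infty$, Proposition \ref{tail} reduces (iii) to showing that $\Phi$ has exactly one zero in $(0,A_0]$, with $\Phi'<0$ there.

We use the following remark. Suppose that the moment generating functions of the observations converge on $(-c,\infty)$. By a second moment bound and the mean value property, the empirical ones then converge in probability, locally uniformly on $\re z>-c/2$. As $h$ is smooth, $\Phi/\alpha^3$ converges in probability in $C^1$ on every compact subinterval of $[0,\infty)$.

\smallskip\noindent\emph{Case 1: $\phi_n$ has a positive finite limit.}
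The remark, (\ref{taylor}) and Proposition \ref{population} give (iii).

\smallskip\noindent\emph{Case 2: $\phi_n\to\infty$.}
Here $W$ tends to a standard normal variable, and $\Phi/\alpha^3$ tends to $(\alpha^2/2-h(\alpha^2))/\alpha^3$. By (\ref{binet}), this limit is negative for $\alpha>0$ and has derivative $-1/12$ at $0$. So with high probability $\Phi/\alpha^3$ has a negative derivative on some $[0,c]$ and is negative on $[c,A_0]$. Its value at $0$ is $-m_3/12$.

If the sample moment $m_3$ is negative, we obtain the two roots in (iii). If it is not, the only root is the saddle point and there is no MLE. The third cumulant of $W$ is $\phi^{3/2}\psi''(\phi)\sim-\phi^{-1/2}$. By Lyapunov's theorem and the delta method, $\sqrt n\,(m_3-\phi^{3/2}\psi''(\phi))$ is asymptotically normal with mean $0$ and variance $6$. This gives the displayed probability, which tends to one exactly when $\phi_n/n\to0$.

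\smallskip\noindent\emph{Case 3: $\phi_n\to0$ and $N=n\phi_n\to\infty$.}
We have
\begin{equation}\label{EZ}
\mathbb EZ(z)=\frac{n}{1+z/\phi}\cdot\frac{\Gamma(1+\phi+z)}{\Gamma(1+\phi)} .
\end{equation}
So the remark applies to $\phi W$, whose limit has density $e^w$ on $w<0$. It shows that $\Phi>0$ on $(0,\phi]$ with high probability.

For $\phi\le a\le2A_0$ and $z\in\Delta(a,a/2)$, (\ref{EZ}) gives $|\mathbb EZ(z)|\ge cN/a$ and $\operatorname{Var}Z(z)\le CN/a$. By the mean value property,
\[
\mathbb E\sup_{\Delta(a,a/4)}|Z/\mathbb EZ-1|^2\le Ca/N .
\]
The sum of these bounds over $a=1.1^j\phi$ is $O(1/N)$. Hence $\alpha^k(\log Z-\log\mathbb EZ)^{(k)}\to0$ in probability for $k=0,1,2$, uniformly on $[\phi,A_0]$. Also $\phi\bar W\to-1$.

Write $r=\alpha/\phi$ and $H(\alpha)=\log\Gamma(1+\alpha)-\alpha\psi(1+\alpha)$. Uniformly on $[\phi,A_0]$ we obtain
\[
x=\frac{r^2}{1+r}(1+o_P(1)),\qquad D=\log(1+r)-\frac r{1+r}-H(\alpha)+o_P(1).
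\]
By (\ref{dbounds}), $\Phi(\alpha)=\Phi_0(r)+H(\alpha)+o_P(1)$. Since $\inf_{r\ge1}\Phi_0>0$ and $H(0)=0$, we have $\Phi>0$ on $[\phi,c]$ with high probability, for a small $c$. On $[c,A_0]$ the same estimates, now including $k=2$, give $\Phi\to1-\gamma+H$ in $C^1$. This limit vanishes at $1$ and has derivative $-\alpha\psi'(1+\alpha)<0$. So (iii) holds.

\smallskip\noindent\emph{Case 4: $n\phi_n$ is bounded.}
Use the log-data $-s_i$, where $s_i=-\phi W_i$. The $s_i$ have density $\exp(-s-e^{-s/\phi})/\Gamma(1+\phi)$, which is at least $0.96$ on $[4\phi,0.02]$. Also $\ym=\bar s-s_{\min}\to1$ in probability. Since $\mathbb P(s_i<4\phi)\le C\phi$, the event $4\phi\le s_{\min}\le0.01$ has probability bounded below. Given such an $s_{\min}$, the other $n-1$ differences $s_i-s_{\min}$ are independent, with density at least $0.96$ on $[0,0.01]$.

The order statistics of $n-1$ uniform variables can be written as $G_j/G_n$, where $G_j$ are the partial sums of standard exponential variables. The event that $G_j\le1.02j$ for all $j$ has positive probability, and $G_n\ge0.99n$ with high probability. Counting the minimum itself, we conclude that with probability bounded below
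\[
\#\{i:s_i-s_{\min}\le u\}\ge0.9\,nu\qquad\text{for all }0\le u\le0.01 .
\]
On this event, when $\ym$ is close to $1$ and $\alpha$ exceeds a constant $R_1$,
\[
e^{-\alpha\ym}M(\alpha)\ge\frac{0.9(1-e^{-0.01\alpha})}\alpha>\frac{0.7}{\alpha\ym}\ge L_*(\alpha\ym).
\]
Thus $\lambda(\alpha)>\ym$ for $\alpha\ge R_1$.

On $[0,R_1]$ the function $K/\alpha^2$ converges uniformly in probability, and hence so does $\lambda$. The limit of $\lambda$ is continuous and exceeds $1$, by Proposition \ref{star}(d) and because $\sigma<1$. So with probability bounded below, $\lambda(\alpha)>\ym=\lambda(\infty)$ for every $\alpha$. Then there is no MLE, and (ii) fails.
\end{proof}

\section{Posterior Modes}

The modified reference prior of Ramos \& Louzada (2014, Section 3.5) is
\[
\pi_M(\boldsymbol\theta)\propto\sqrt{\psi'(\phi)}\;\mu^{-1}\alpha^{\frac12-\frac{2\alpha}{1+\alpha}} ,
\]
and its posterior is proper (see also Ramos et al., 2020, Theorem 2.13). The next result applies in particular to this prior.

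\begin{corollary}
Let $\pi$ be a positive continuous prior density whose posterior is proper for all sufficiently large samples. For every $N$ there is a sequence of samples whose posterior densities have at least $N$ local maxima, and whose posteriors converge weakly to a distribution with exactly $N$ support points.
\end{corollary}
\begin{proof}
Take a large sample from Theorem \ref{lower}, with MLEs $\boldsymbol\theta_1,\ldots,\boldsymbol\theta_N$ and log-likelihood Hessians $H_1,\ldots,H_N$. The limits $\ell(0+)$ and $\ell(\infty)$ are below the maximum. For $\alpha$ in a compact set, the likelihood tends uniformly to zero as $(\phi,\mu)$ leaves compact sets. So outside any neighbourhood of the $\boldsymbol\theta_j$ the likelihood is bounded away from its maximum.

Repeating the sample $k$ times raises the likelihood to the power $k$. For large $k$ the posterior density therefore has a local maximum near each $\boldsymbol\theta_j$. By Laplace's method, with propriety at $k=1$ controlling the tails, the posterior converges to the distribution with masses proportional to $\pi(\boldsymbol\theta_j)|\det H_j|^{-1/2}$ at the $\boldsymbol\theta_j$.
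\end{proof}

\section{Final Comments}

We proved that the largest number of roots of the GG likelihood equations and the largest number of MLEs are both of exact order $\sqrt n$. The upper bound also holds, with twice the constant, when negative $\alpha$ is allowed as in Prentice (1974), since this amounts to replacing $t_i$ by $1/t_i$. We did not optimize the constants, and we did not treat censored data.

The samples with many MLEs are specially constructed. For data from the model, the asymptotic obstacle is nonexistence, and it disappears exactly in the range $1/n\ll\phi\ll n$. In that range, with high probability, any local maximum that an algorithm finds is the MLE. Starting values still matter, because beyond the saddle point the profile likelihood increases all the way to $\alpha=\infty$.

\end{document}
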